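# Online Learning against Adversaries with a Few Hidden Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy regret against an adversary whose memory is long but sparse. Each loss depends, in an arbitrary and time-varying way, on the actions taken at $k$ fixed lags of size at most $m$, and the player is not told the lags. For any fixed number of actions, with either bandit or full-information feedback, we show that the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{m^{1/3}T^{2/3},\ \ kT^{2/3}+k^{1/4}\sqrt{mT}\Big\}\Big).$$
Thus a constant number of hidden lags costs no more than switching costs and delay together, while $m^{1/3}$ hidden lags are as harmful as unrestricted memory. Both exponents of $k$ are larger than those attainable when the lags are known. The upper bound comes from an efficient player that finds a lag once its accumulated effect matters. The lower bounds use two new adversaries.

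## 1 Introduction

Consider a game of $T$ rounds between a randomized player with $K$ actions and an adversary. Before the game, the adversary fixes functions $f_1,\dots,f_T$ with values in $[0,1]$. On round $t$ the player chooses an action $X_t$ and loses $f_t(X_{1:t})$. With *bandit feedback* he sees only this number. With *full-information feedback* he sees $f_t(X_{1:t-1},x)$ for every action $x$. His *policy regret* is
$$R_T=\sum_{t=1}^T f_t(X_{1:t})-\min_x\sum_{t=1}^T f_t(x\dots x).$$

Cesa-Bianchi, Dekel and Shamir [5] compare adversaries by the size $m$ of their memory. Yet their special cases consult very few past actions. A switching cost consults $X_t$ and $X_{t-1}$. Their hard full-information adversary consults $X_{t-1}$ and $X_{t-2}$. Delayed feedback consults only $X_{t-m}$. This raises a question: is a long memory still harmful if only a few of its entries are used, but the player does not know which?

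Formally, a *$k$-lag adversary with memory $m$* chooses a set $S\subseteq\{0,\dots,m\}$ with $|S|\le k$, and functions $f_t$ that depend only on the actions $X_{t-s}$ with $s\in S$ and $s<t$. The functions need not be additive, and those of different rounds need not be related. The player knows $T$, $m$ and $k$, but not $S$. We write $R^*(T,m,k)$ for the minimax expected regret.

For example, a seller's revenue may depend on the prices she posted yesterday, a week ago, and one replacement cycle ago. She may know that only a few such dates matter without knowing the length of the cycle.

### 1.1 The Current State of the Art

Mini-batching [2] gives regret $\widetilde O((Km)^{1/3}T^{2/3})$ against any adversary with memory $m$. We know of no better published bound for $k$-lag adversaries, even for $k=2$.

Two lower bounds apply. With two actions, losses in $[0,1]$, unit switching costs and bandit feedback, the regret is $\Omega(T^{2/3}/\log T)$ [7]. This strengthened a bound of [5] for drifting losses, and Gan [11] recently found the exact logarithmic factor. The reduction of [5] transfers the bound to full information with $S=\{1,2\}$; see also [9]. Delayed feedback, with $S=\{m\}$, gives $\Omega(\sqrt{mT})$ [15]. Neither bound grows with $k$.

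The closest model is that of Qin et al. [14], where rewards depend on a few unknown past rounds. Their rewards are stochastic, linear and stationary, which permits sparse regression. Related estimation problems arise in experiments with interference, for known [12] and unknown [6] dependency structures. These results do not bound regret against time-varying adversarial losses.

### 1.2 Our Contribution

For fixed $K\ge2$, for $2\le k\le m\le T/8$, and for either type of feedback, we prove
$$R^*(T,m,k)=\widetilde\Theta\Big(\min\Big\{m^{1/3}T^{2/3},\ kT^{2/3}+k^{1/4}\sqrt{mT}\Big\}\Big),\tag{1}$$
where the tilde hides powers of $\log T$. Table 1 shows the three regimes, with $k_*=\min\{m^{1/3},(T/m)^{2/3}\}$.

| | $k\le k_*$, $\ m\le k^{3/2}T^{1/3}$ | $k\le k_*$, $\ m\ge k^{3/2}T^{1/3}$ | $k\ge k_*$ |
|---|---|---|---|
| $\widetilde O$ | $m^{1/3}T^{2/3}\to\boldsymbol{kT^{2/3}}$ | $m^{1/3}T^{2/3}\to\boldsymbol{k^{1/4}\sqrt{mT}}$ | $m^{1/3}T^{2/3}$ |
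| $\widetilde\Omega$ | $T^{2/3}+\sqrt{mT}\to\boldsymbol{kT^{2/3}}$ | $\sqrt{mT}\to\boldsymbol{k^{1/4}\sqrt{mT}}$ | $T^{2/3}+\sqrt{mT}\to\boldsymbol{m^{1/3}T^{2/3}}$ |

*Table 1: Regret against $k$-lag adversaries. New bounds are in bold.*

- We prove a lower bound for each of the two terms involving $k$ (Theorems 1 and 2). Both hold with full information.
- We give a polynomial-time bandit player that matches them (Theorem 3).
- For comparison, we show that the same player attains $\widetilde O(k^{2/3}T^{2/3}+\sqrt{mT})$ if he is told $S$ (Theorem 4).

For constant $k$, the lags can therefore be learned at only a logarithmic price. With $m=\sqrt T$, for instance, the bound improves from $T^{5/6}$ to $T^{3/4}$. For growing $k$, ignorance of the lags has a polynomial price in both terms. Moreover, $k_*\le T^{2/9}$, so $T^{2/9}$ hidden lags reproduce the difficulty of unrestricted memory of any length.

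Throughout, $L=\lfloor\log_2T\rfloor+1$, and $c,C$ are positive absolute constants that may change from line to line.

## 2 Lower Bounds

We use two actions, $-1$ and $+1$; further actions can be copies of these. Let $C_0$ be a large constant. If $k<C_0L^3$, the two known lower bounds already give (1), so we assume
$$C_0L^3\le k\le m\le T/8.\tag{2}$$

Both constructions have the following form. Let $w=\lfloor m/2\rfloor$. All lags lie in $I=\{w+1,\dots,2w\}$. As in [5], the loss ignores the current action, so full information is the same as bandit feedback. After round $2w$, divide time into complete *blocks* of $w$ rounds. These cover $T'\ge T/2$ rounds. The other rounds have loss zero and are ignored. Note that all actions affecting a block are chosen before it begins.

The adversary announces a set $\Gamma\subseteq I$ of at most $k/2$ lags. Round $t$ is *clean* if the actions $X_{t-s}$, $s\in\Gamma$, are all equal. Otherwise it is *penalized* and has loss $1$. The loss on a clean round is a value of
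$$F(y)=\tfrac12\Phi\big(y/\sqrt L\big),$$
where $\Phi$ is the standard normal distribution function. The argument of $F$ involves the remaining lags, which are hidden.

### 2.1 $\widetilde\Omega(kT^{2/3})$ with Many Weak Lags

**Theorem 1.** *Under (2), for every player with full-information feedback there is a $k$-lag adversary with memory $m$ such that*
$$\mathbb E[R_T]\ge c\,L^{-5/2}\min\{k,m^{1/3}\}\,T^{2/3}.$$

We sketch the argument here and prove it in Appendix B. A gap of about $\alpha$ between the actions is spread over about $k$ terms, each a majority of a few hidden lags. The individual terms can be told apart only on clean rounds whose recent past contains many copies of both actions. We choose $\Gamma$ so that each such round costs about $k$ penalties. A term of size $\alpha/k$ needs $k^2/\alpha^2$ observations, and balancing $k^3/\alpha^2$ against $\alpha T$ gives the rate.

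The player might instead try to detect the terms collectively. A random walk conceals their average, and moment matching conceals everything else.

### 2.2 $\widetilde\Omega(k^{1/4}\sqrt{mT})$ with Rare Strong Effects

**Theorem 2.** *Under (2), for every player with full-information feedback there is a $k$-lag adversary with memory $m$ such that*
$$\mathbb E[R_T]\ge c\,L^{-1}\min\big\{k^{1/4}\sqrt{mT},\ m^{1/3}T^{2/3}\big\}.$$

Here the two actions differ only in rare blocks, called *spikes*. Each spike consults a fresh small sample from a pool of about $k$ lags. Inspecting a block costs about $m$. Inspecting a spike may expose its sample, but this is of no use for later spikes until a constant fraction of the pool is exposed.

We give the spikes a bias of $k^{-1/2}$ and a frequency of $\varepsilon\sqrt k$, so the mean gap is about $\varepsilon$. The player must find about $k$ spikes, at a cost of $m\sqrt k/\varepsilon$. Balancing this against $\varepsilon T$ gives the rate. The proof is in Appendix C.

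## 3 Upper Bounds

### 3.1 $\widetilde O(kT^{2/3}+k^{1/4}\sqrt{mT})$ with Hidden Lags and Bandit Feedback

The player keeps a set $\hat S$ of discovered lags. Cheap *probes* measure the effect of an action through these lags. Expensive *experiments* divide the remaining effect among the undiscovered ones.

Increasing $k$ by one, we may assume $0\in S$. Set
$$\rho=kK^{1/3}T^{2/3}+k^{1/4}\sqrt{KmT},\qquad\gamma=\rho/T.$$
We may assume $\gamma\le1/4$, since otherwise every player has regret at most $4\rho$. In this section $w=\lceil\rho^2/(K\sqrt k\,T)\rceil$. Let $\tau=2^hw$, where $h$ is the least integer for which $\tau\ge\rho/\sqrt k$, and let $J=\lfloor T/(\tau+w)\rfloor$. Then
$$w\ge m,\qquad w\ge k^{5/2}/\gamma\ge k^2J,\qquad Kw\le2\gamma\tau,\qquad J\gamma\le\sqrt k,\qquad \tau\le2\rho/\sqrt k.\tag{3}$$
In particular $2^h\ge2K$.

There are $J$ epochs, and leftover rounds are played arbitrarily. An epoch consists of one buffer *window* of $w$ rounds followed by a *body* of $2^h$ windows. At the start of epoch $j$ the player holds a set $\hat S_j$ and a distribution $p_j$ over actions. Initially $\hat S_1=\{0\}$ and $p_1$ is uniform.

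**Base sequence.** Draw $Y,Y'$ independently from $p_j$. Draw $i$ uniformly from $\{1,\dots,h\}$, then a uniform dyadic interval of $2^i$ windows of the body, then a uniform round $t^*$ in its first half. The base action is $Y$ throughout the epoch, with one exception: with probability equal to the loss observed at $t^*$, it is $Y'$ on the second half of the interval.

This detour is taken from Gan [11], and a related steering device appears in [4]. The random dyadic scale is as in Drucker [8].

The window of $t^*$ and the preceding window are *reserved*, and the base action is always played there. In the estimates below, $\tilde f_t$ is the observed loss, replaced by $0$ in the reserved windows and in the window after them.

**Probes.** For each action $x$, draw $n=\lceil w/k^2\rceil$ independent uniform rounds $t$ of the body. For each of them, play $x$ on the rounds $t-\hat S_j$. Let $\lambda_j(x)$ be the average of the $n$ values $\tilde f_t$.

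**Experiments.** Draw a uniform shift $u$, and assign to action $x\in\{1,\dots,K\}$ the body window numbered $u+2x$ modulo $2^h$. The experiment for $x$ occupies this window and the preceding one, so different experiments are disjoint.

Let $d=\lfloor\log_2(w/\sqrt k)\rfloor$. Each experiment independently draws $\delta$ uniformly from $\{2^{-1},\dots,2^{-d}\}$ and $z$ uniformly from $[-L,L]$, and sets $\pi=1/(1+e^{-z})$. For each integer $v$ it draws a uniform $U_v\in[0,1]$ and a Bernoulli$(\pi)$ variable $\xi_v$.

A round $v$ of the two windows is *forced* if $\min_{s\in\hat S_j}U_{v+s}\le\delta$, and *free* if this minimum lies in $(\delta,2\delta]$. The player plays $x$ on forced rounds and on free rounds with $\xi_v=1$. On the other rounds he plays the base action. Let $P$ be the set of rounds $t$ in the second window with $U_t\le\delta$. For $0\le s\le m$, define
$$\varphi_j(x,s)=\frac{2Ld}{w\delta}\sum_{t\in P}\tilde f_t\,\mathbb I\{t-s\text{ is free}\}\,(\xi_{t-s}-\pi).$$
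This vanishes for $s\in\hat S_j$. Reservations take priority over experiments, and experiments over probes. Conflicts between probes are resolved arbitrarily.

**Updates.** Let $B=C_2L^5$ for a large constant $C_2$. Obtain $\hat S_{j+1}$ from $\hat S_j$ by adding each $s$ for which one of
$$\max_x\Big|\sum_{i\le j}\varphi_i(x,s)\Big|,\qquad\Big|\sum_{i\le j}\langle p_i,\varphi_i(\cdot,s)\rangle\Big|,\qquad\Big(\sum_{i\le j}\langle p_i,\varphi_i(\cdot,s)^2\rangle\Big)^{1/2}\tag{4}$$
exceeds $B/\sqrt k$. Then make a Hedge update with $\eta=1/(4B\sqrt k)$:
$$\hat\mu_j(x)=\lambda_j(x)+\sum_{s\in\hat S_{j+1}\setminus\hat S_j}\varphi_j(x,s),\qquad p_{j+1}(x)\propto p_j(x)e^{-\eta\hat\mu_j(x)}.$$

**Theorem 3.** *Against every $k$-lag adversary with memory $m$, this player has*
$$\mathbb E[R_T]\le C\,L^5\log K\,\Big(kK^{1/3}T^{2/3}+k^{1/4}\sqrt{KmT}\Big).$$

Together with mini-batching and Section 2, this proves (1). The proof is in Appendix D. By Russo's formula, $\sum_{s\in S}\varphi_j(x,s)$ estimates the effect of doubling the density of probes. These effects telescope from an isolated probe to constant play of $x$. Russo's formula was used to find the relevant variables of a fixed function in [3], and interpolation in the treatment density appears in [6]. Here the function changes on every round, so some lags may never be found. The tests (4) ensure that those lags are harmless.

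### 3.2 $\widetilde O(k^{2/3}T^{2/3}+\sqrt{mT})$ with Known Lags

A player who is told $S$ can start with $\hat S_1=S$ and omit the experiments.

**Theorem 4.** *For fixed $K$ and suitable parameters, this player has expected regret $O\big(L(k^{2/3}T^{2/3}+\sqrt{mT})\big)$.*

Hence the exponents in Theorems 1 and 2 reflect the cost of hiding the lags.

## 4 Discussion

We determined the minimax regret against hidden lags as a joint function of the horizon, the memory and the sparsity, up to logarithmic factors. Two different obstacles determine the rate: many effects too weak to locate, and strong effects too rare to find.

We have not optimized the logarithms, and our lower bounds do not address growing $K$. Our player also uses $k$ and $m$, and the price of adapting to $k$ remains open. Finally, the lag set is fixed throughout the game. It would be interesting to know how often it may change before sparsity stops helping.

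# Appendices

## A Tools for the Lower Bounds

Our adversaries are random, so it suffices to consider deterministic players. Both draw a fair sign $Z$, which is meant to be the worse action. Let $r$ be the least odd integer exceeding $200L$.

Put $A_t=w^{-1}\sum_{s\in I}X_{t-s}$ and $y_t=\operatorname{sign}A_t$, with $\operatorname{sign}0=1$. Then $|A_t-A_{t-1}|\le2/w$. A round is *balanced* if $|A_t|\le1/2$. A block is *active* if it contains a balanced round. Let $M$ be the number of penalized rounds.

**Lemma 1.** *There is a set $\Gamma\subseteq I$ with $|\Gamma|\le k/2$ such that, for every action sequence, each active block has at least $w/16$ penalized rounds and at most $C_1Lw/k$ clean balanced rounds.*

*Proof.* We sample as in [1]. Draw $\lfloor k/2\rfloor$ independent uniform elements of $I$. By Hoeffding's inequality on a grid of $T^2$ frequencies, there is a sample whose empirical distribution has Fourier transform within $\kappa=C\sqrt{L/k}$ of that of the uniform distribution on $I$. The estimate extends to all frequencies because both transforms are $2w$-Lipschitz. Let $\Gamma$ be the set of sampled elements, and let $\tilde A_t$ be the sample average of $X_{t-s}$.

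A block depends on fewer than $2w$ actions, so Parseval's identity gives $\sum_t(\tilde A_t-A_t)^2\le2\kappa^2w$ over the block. Clean rounds have $|\tilde A_t|=1$. Hence at most $32\kappa^2w$ of them have $|A_t|\le3/4$. An active block has at least $w/8$ rounds with $|A_t|\le3/4$, and $32\kappa^2w\le w/16$ by (2). ∎

Consequently there are at most $16M/w$ active blocks, at most $16M$ balanced rounds, and at most $16C_1LM/k\le M$ clean balanced rounds.

**The walk.** We use the multi-scale random walk of [7]. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$, and let the increments $W_t-W_{t^-}$ be independent standard Gaussians. It is shown in [7] that, for indices up to $T$, $\operatorname{Var}W_t\le L$ and each index belongs to at most $L$ of the intervals $(t^-,t]$. Therefore, if $b_0=0$, $|b_t|\le\alpha$ and $\sum_t|b_t-b_{t-1}|\le\alpha V$, then
$$\tfrac12\sum_t(b_t-b_{t^-})^2\le\alpha\sum_t|b_t-b_{t^-}|\le\alpha^2LV.\tag{5}$$
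If $b_t$ is determined by earlier observations, observing $W_t+b_t$ amounts to observing a fresh Gaussian with mean $b_t-b_{t^-}$. By the chain rule, (5) bounds the relative entropy due to the shift.

**Testing.** We will define an idealized game that may be stopped early, and show that its transcripts under $Z=1$ and $Z=-1$ are within total variation $1/4$. This implies
$$\mathbb P\big(\text{the game is stopped, or }y_t=Z\text{ on at least }T'/2\text{ rounds}\big)\ge3/8.\tag{6}$$
Indeed, the two events "not stopped, and $y_t=z$ on fewer than $T'/2$ rounds", for $z=\pm1$, are disjoint. Their respective probabilities given $Z=z$ thus sum to at most $5/4$.

## B Proof of Theorem 1

We use moment matching by duality, as in [13].

**Lemma 2.** *There is a random variable $U\in[-1,1]$ with $\mathbb EU\ge1/L$ and $\mathbb EU^j=0$ for all odd $j$ with $3\le j\le L$.*

*Proof.* Bernstein's inequality gives $|q'(0)|\le L\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $L$. By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $[-1,1]$ with $\|\nu\|\le L$ satisfies $\int q\,d\nu=q'(0)$ for all such $q$. Draw $v$ from $|\nu|/\|\nu\|$, and let $U=\pm v$ according to the sign of $\nu$ at $v$. For odd $j$ we get $\mathbb EU^j=\int v^jd\nu/\|\nu\|$. ∎

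**The adversary.** For a small constant $c_0$, set
$$\alpha=\frac{c_0\min\{k,m^{1/3}\}}{LT^{1/3}},\qquad n=\Big\lfloor\frac k{2r}\Big\rfloor,\qquad a=\frac\alpha n,\qquad M_0=4\alpha T,\qquad N=\frac{16C_1LM_0}k.$$
Then $a^2N\le C\alpha^3L^3T/k^3\le1/16$.

Independently draw uniform tuples $H_1,\dots,H_n\in I^r$, copies $U_1,\dots,U_n$ of $U$, standard Gaussians $\zeta_t$, and a walk $W$ indexed by the $T'$ rounds. Put $u_i=ZaU_i$ and $D=\sum_iu_i$. Let $h_t(H)$ be the majority of $X_{t-s}$ over the entries $s$ of $H$. The loss on a clean round is
$$F\Big(W_t+\zeta_t+\sum_iu_ih_t(H_i)\Big).$$
This uses at most $k$ lags. The constant action $x$ loses $F(W_t+\zeta_t+Dx)$.

**The idealized game.** On unbalanced rounds, replace every $h_t(H)$ by $y_t$. Let $\bar h_t$ be the average over $H\in I^r$ of the resulting values. Let $v_t(H)=h_t(H)-\bar h_t$ on clean balanced rounds, and $v_t(H)=0$ otherwise. The transcript consists of
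$$G_t=W_t+D\bar h_t\qquad\text{and}\qquad\zeta'_t=\zeta_t+\sum_iu_iv_t(H_i).$$
The player receives $F(G_t+\zeta_t')$ on clean rounds and $1$ otherwise. Stop just before the number of balanced rounds would exceed $16M_0$, or the number of clean balanced rounds would exceed $N$.

Fix $i$, and take as reference the law obtained by deleting the $i$th term from $\zeta'_t$, with everything else fixed. Inserting a term $uv_t(H)$ has likelihood ratio
$$\Lambda(u,H)=\exp\Big(u\sum_tv_t(H)\zeta_t-\frac{u^2}2\sum_tv_t(H)^2\Big),$$
where $\zeta_t$ denotes the noise under the reference law. Here $\sum_tv_t(H)^2\le4N$, and $\mathbb E\Lambda(u,H)=1$ for real $u$. Hence
$$\mathbb E\Lambda(u,H)^2\le e^{4a^2N}\le2\quad(u\in[-a,a]),\qquad\mathbb E|\Lambda(u,H)|\le e^{8a^2N}\le2\quad(u\in\mathbb C,\ |u|=2a).\tag{7}$$

**The two games agree.** Under the reference law, the transcript is independent of $H_i$. By Hoeffding's inequality, the probability that $h_t(H_i)\ne y_t$ on some unbalanced round is then at most $Te^{-r/8}$. By (7) and Cauchy–Schwarz, it is at most $(2Te^{-r/8})^{1/2}$ in the idealized game. A union bound over $i$ shows that the real and idealized games agree up to the stopping time, except with probability $T^{-10}$.

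**The sign is hidden.** The mean of a majority of $r$ independent signs is an $r$-Lipschitz function of their common mean. Idealization changes it by at most $2e^{-r/8}$. So $|\bar h_t-\bar h_{t-1}|\le3r/w$, and this difference vanishes if both rounds are unbalanced. For fixed coefficients and tuples, (5) shows that replacing $G_t$ by $W_t$ costs relative entropy at most
$$\alpha^2L\,(1+96M_0r/w)\le Cc_0^2.$$
By Pinsker's inequality, the replacement moves each of the two transcript laws by at most $1/16$ in total variation.

After the replacement, we pass from $Z=1$ to $Z=-1$ by reversing the signs of the $u_i$ one at a time. Fix all terms but the $i$th, and expand
$$|I|^{-r}\sum_H\Lambda(u,H)=\sum_{j\ge0}q_ju^j.$$
The average of $v_t(H)$ over $H$ is zero on every round, so $q_1=0$ for every transcript. Cauchy's formula and (7) give $\mathbb E|q_j|\le2(2a)^{-j}$. The densities for $u_i=aU_i$ and $u_i=-aU_i$ differ by $2\sum_{j\text{ odd}}q_ja^j\,\mathbb EU^j$. By Lemma 2, their total variation distance is at most $2\sum_{j>L}2^{-j}\le2/T$.

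The two original transcript laws are therefore within $1/8+2n/T\le1/4$, and (6) holds.

**The regret.** Compare with the action $-\operatorname{sign}D$, and suppose the two games agree. Each penalized round contributes at least $1/2$, and each clean round at least $-\alpha$. If the game is stopped, Lemma 1 gives $M>M_0$, so $R_T\ge\alpha T$.

Suppose it is not stopped. There are at most $2M$ penalized or balanced rounds, and together they contribute at least $M/2-\alpha M\ge M/4$. Every other round contributes a nonnegative amount. That amount is at least $c|D|/\sqrt L$ if $y_t=\operatorname{sign}D$ and $|W_t+\zeta_t|\le12\sqrt L$.

By Chebyshev's inequality, $ZD\ge\alpha/(2L)$ except with probability $4L^2/n\le1/16$. By Chebyshev's and Markov's inequalities, at most $T'/4$ rounds have $|W_t+\zeta_t|>12\sqrt L$, except with probability $1/16$. With (6), it follows that $R_T\ge c\alpha T/L^{3/2}$ with probability at least $1/4-T^{-10}$. Also $R_T\ge0$ except with probability $T^{-10}$, and always $R_T\ge-T$. Taking expectations proves the theorem. ∎

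## C Proof of Theorem 2

**The adversary.** For a small constant $c_0$, set
$$\varepsilon=\frac{c_0}{\sqrt L}\min\Big\{k^{1/4}\sqrt{m/T},\ (m/T)^{1/3}\Big\},\qquad\beta=k^{-1/2},\qquad N=\frac{16\varepsilon T}w.$$
Then
$$N\varepsilon\le Cc_0^2\sqrt k/L,\qquad\varepsilon^2L(1+N)\le Cc_0^2.\tag{8}$$

Draw a pool of $n=\lfloor k/2\rfloor$ independent uniform lags from $I$. Each block $b$ draws $r$ independent uniform indices into the pool. For $t$ in block $b$, let $h_t$ be the majority of $X_{t-s}$ over the corresponding lags.

Each block also independently draws $V_b$, distributed as the absolute value of an $\mathcal N(\varepsilon,1)$ variable. Put $\theta_b=\max\{\beta,\tanh(\varepsilon V_b)\}$. With probability $\tanh(\varepsilon V_b)/\theta_b$ the block is a spike, and $E_b(x)=x\sigma_bV_b$ for a sign $\sigma_b$ of mean $Z\theta_b$. Otherwise $E_b(x)=\sigma_bV_b$ for both $x$, with a fair sign $\sigma_b$.

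Given $Z$ and $V_b$, the sign of $E_b(x)$ has mean $Zx\tanh(\varepsilon V_b)$. Hence, given $Z$, the variable $E_b(x)$ has exactly the law $\mathcal N(Z\varepsilon x,1)$. A block is a spike with probability at most $2\varepsilon/\beta$.

With a walk $W$ indexed by blocks, the loss on a clean round of block $b$ is
$$F\big(W_b+E_b(h_t)\big).$$

Given $Z$, the pair $E_b(\cdot)$ is independent of $W$, of the lags and indices, and of the actions affecting block $b$. Comparison with the action $-Z$ gives
$$\mathbb E[R_T]\ge\mathbb E\Big[\frac M2+\sum_b\ \sum_{t\in b\text{ clean},\ h_t=Z}g(W_b)\Big],\tag{9}$$
where $g(y)=\mathbb E[F(y+\zeta+\varepsilon)-F(y+\zeta-\varepsilon)]$ for a standard Gaussian $\zeta$. The function $g$ is nonnegative, and is at least $c\varepsilon/\sqrt L$ for $|y|\le12\sqrt L$.

**The idealized game.** In an inactive block, $y_t$ has a constant value $e_b$, and we replace $h_t$ by $e_b$. In an active block, set $e_b=0$. The transcript of block $b$ contains $W_b+Z\varepsilon e_b$ and the following:

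- in an inactive block, $E_b(e_b)-Z\varepsilon e_b$;
- in an active block, both values $E_b(\pm1)$;
- in an active spike, also the block's indices and their lags, which we call *exposed*.

This determines all observed losses. Stop just before the number of active blocks would exceed $N$.

**The sign is hidden.** Adjacent inactive blocks have the same $e_b$. By (5), the walk contributes at most $4\varepsilon^2L(1+2N)$ to the relative entropy between $Z=1$ and $Z=-1$. The first item in the list is a standard Gaussian under both signs, and the third has the same conditional law under both. The second contributes
$$\mathbb E\Big[\tanh(\varepsilon V_b)\ln\frac{1+\theta_b}{1-\theta_b}\Big]\le\mathbb E\big[\varepsilon V_b(3\beta+2\varepsilon V_b)\big]\le C(\varepsilon\beta+\varepsilon^2)$$
per active block. Here we use that a block's activity is determined before it begins. By (8) the total is at most $Cc_0^2$, so Pinsker's inequality gives (6).

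**The two games agree.** The expected number of exposed pool members is at most $2rN\varepsilon/\beta\le Cc_0^2k$. With probability at least $15/16$, it never exceeds $n/16$.

Suppose that at most $n/16$ members are exposed at the start of an inactive block, and fix a round $t$ in it. Given the transcript, the unexposed lags $s$ are independent and uniform, and each satisfies $X_{t-s}\ne y_t$ with probability less than $1/4$. So at most $3n/8$ pool members disagree with $y_t$, except with probability $e^{-n/128}$. In that case, the majority over the block's fresh indices differs from $y_t$ with probability at most $e^{-r/32}$. By a union bound over $t$, the two games agree up to the stopping time with probability at least $7/8$.

**The regret.** With probability at least $15/16$, at most a quarter of the blocks have $|W_b|>12\sqrt L$. Combining this with (6), with probability at least $3/16$ the games agree and one of two cases occurs.

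If the game is stopped, Lemma 1 gives $M>\varepsilon T$. Otherwise, at least $T'/4$ rounds have $y_t=Z$ and $|W_b|\le12\sqrt L$. At most $17M$ of these are penalized or lie in active blocks, and the rest are clean with $h_t=Z$.

In both cases the bracket in (9) is at least $c\varepsilon T/\sqrt L$. Since it is always nonnegative, the theorem follows. ∎

## D Proofs of Upper Bounds

We use the notation of Section 3. Let $\ell_t(x)=f_t(x\dots x)$, and let $\mu_j(x)$ be its average over the body of epoch $j$.

**Lemma 3.** *Given the earlier epochs, the base actions $b_t$ of epoch $j$ satisfy*
$$\mathbb E\sum_{t\in\text{body}}\ell_t(b_t)\le\tau\Big(\langle p_j,\mu_j\rangle-\frac1h\operatorname{Var}_{p_j}\mu_j\Big)+w.$$

*Proof.* Because of the reservation, the loss observed at $t^*$ is $\ell_{t^*}(Y)$. Write $\ell_E=\sum_{t\in E}\ell_t$. If the chosen interval $E$ has halves $E_1,E_2$, the detour changes the expected sum by
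$$\mathbb E\Big[\frac{\ell_{E_1}(Y)}{|E_1|}\big(\ell_{E_2}(Y')-\ell_{E_2}(Y)\big)\Big]=-\frac{\operatorname{Cov}_{p_j}(\ell_{E_1},\ell_{E_2})}{|E_1|}.$$
The interval is chosen with probability $2|E_1|/(h\tau)$. Twice the covariance equals $\operatorname{Var}\ell_E-\operatorname{Var}\ell_{E_1}-\operatorname{Var}\ell_{E_2}$. Summed over $E$, this telescopes to $\tau^2\operatorname{Var}_{p_j}\mu_j$ minus the variances of the $\tau/w$ windows, each of which is at most $w^2$. ∎

Let $\mathbb E_j$ condition on the earlier epochs, on $t^*$ and on the base sequence of epoch $j$. The randomness of the probes and experiments is independent of these.

**Lemma 4.** *If $\hat S_j\subseteq S$, then for every $x$,*
$$\Big|\mathbb E_j\Big[\lambda_j(x)+\sum_{s\in S}\varphi_j(x,s)\Big]-\mu_j(x)\Big|\le C\gamma,\qquad\mathbb E_j\big(\lambda_j(x)-\mathbb E_j\lambda_j(x)\big)^2\le C\gamma.$$

*Proof.* Starting from the base sequence, write $x$ on $t-\hat S_j$. For each $v\neq t$, independently with probability $\delta$, also write $x$ on $v-\hat S_j$. Let $F_t(\delta)$ be the resulting expectation of $\tilde f_t$.

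An undisturbed probe at $t$ returns $F_t(0)$. A probe is disturbed only if another probe or an experiment meets $t-S$. This has probability at most $(Knk^2+3Kw)/\tau\le C\gamma$. The undisturbed values are independent, and $1/n\le\gamma$. So $\lambda_j(x)$ estimates the body average of $F_t(0)$ with bias and mean squared error at most $C\gamma$. This gives the second claim.

In the experiment for $x$, fix its position, $\delta$ and the $U_v$. For $t\in P$, let $G(\pi)$ be the expectation of $\tilde f_t$ over the $\xi_v$. Differentiating the product measure gives Russo's formula,
$$\frac{dG}{dz}=\sum_{s\in S}\mathbb I\{t-s\text{ is free}\}\,\mathbb E\big[\tilde f_t(\xi_{t-s}-\pi)\big].$$
Its integral over $[-L,L]$ is within $2ke^{-L}\le2\gamma$ of $G(1)-G(0)$. Averaged over the $U_v$ conditionally on $t\in P$, this difference becomes $F_t(2\delta)-F_t(\delta)$.

Each round of the body lies in $P$ with probability $w\delta/\tau$. Summing over the $d$ values of $\delta$, we find that $\mathbb E_j\sum_{s\in S}\varphi_j(x,s)$ is within $2\gamma$ of the body average of $F_t(1)-F_t(2^{-d})$.

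At most $k^2$ values of $v$ can affect round $t$, so $|F_t(2^{-d})-F_t(0)|\le k^22^{-d}\le2\gamma$. Finally, $F_t(1)=\ell_t(x)$ outside the three zeroed windows, which change the average by at most $3w/\tau\le C\gamma$. ∎

Below, *with high probability* means with failure probability at most an arbitrarily large fixed power of $1/T$, at the price of larger constants. We use Chernoff's bound in the following form: a sum of adapted variables in $[0,b]$, whose conditional means sum to at most $\mu$, is at most $2\mu+CbL$ with high probability.

**Lemma 5.** *With high probability, for all $j$ and $x$ we have $\hat S_{j+1}\subseteq S$ and $\sum_{s\in S}\varphi_j(x,s)^2\le B^2$.*

*Proof.* Consider the epochs up to and including the first one that adds a lag outside $S$. Write $\varphi_j=\psi_j+\nu_j$, where $\psi_j$ is the expectation over the $\xi_v$ of epoch $j$ alone. For $s\notin S$, the variable $\xi_{t-s}$ is independent of $\tilde f_t$, so $\psi_j(x,s)=0$.

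Fix $j,x,s$. Let $Q=\{t\in P:t-s\text{ is free}\}$. Let $\chi$ be the largest intersection of $P$ with a translate of $S\cup\{s\}$ or of its negative.

Finner's inequality [10] states that if nonnegative functions $g_t$ depend on independent variables, and each variable enters at most $\chi$ of them, then $\mathbb E\prod_tg_t\le\prod_t(\mathbb Eg_t^\chi)^{1/\chi}$. The sum defining $\varphi_j(x,s)$ has $|Q|$ terms, each in $[-\pi,1-\pi]$, and each $\xi_v$ enters at most $\chi$ of them. Apply Finner's inequality to their exponentials, followed by Hoeffding's lemma. This shows that $\nu_j(x,s)$ is conditionally subgaussian with variance parameter
$$\sigma_j^2(x,s)=\Big(\frac{Ld}{w\delta}\Big)^2\chi\,|Q|.$$

Recall that $w\delta\ge\sqrt k$. With high probability,
$$|P|\le CLw\delta,\qquad\chi\le CL(1+k\delta),\qquad|Q|\le C(k\delta|P|+L\chi).\tag{10}$$
The first two are binomial tail bounds. For the third, condition on the set $\{v:U_v\le\delta\}$. Every other $U_v$ lies in $(\delta,2\delta]$ independently with probability at most $2\delta$. The size of $Q$ is at most the number of pairs $(t,s')\in P\times\hat S_j$ with $U_{t-s+s'}\in(\delta,2\delta]$, and each $U_v$ occurs in at most $\chi$ pairs. Chernoff's bound applies. The same count gives $\mathbb E[|Q|\mid\delta]\le2kw\delta^2$.

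Suppose (10) holds. If $k\delta\ge1$, then $|Q|\le|P|$ gives $\sigma_j^2\le CL^6k/w$. If $k\delta<1$, then $\chi\le CL$, and so $\sigma_j^2\le CL^7(k/w+(w\delta)^{-2})$. Using (3) and the bound on $\mathbb E|Q|$, we see that $\sigma_j^2\,\mathbb I\{(10)\text{ holds}\}$ is at most $CL^7/k$, and that its mean given the earlier epochs is at most $CL^6/(kJ)$.

Let $(a_j)$ be either $(p_j)$ or a constant sequence of point masses. By Chernoff's bound, $\sum_j\langle a_j,\sigma_j^2(\cdot,s)\rangle\le CL^8/k$ with high probability. The maximal inequality for the exponential supermartingale and the subgaussian tail bound then give, with high probability,
$$\max_j\Big|\sum_{i\le j}\langle a_i,\nu_i(\cdot,s)\rangle\Big|\le\frac{CL^{9/2}}{\sqrt k},\qquad\nu_j(x,s)^2\le CL\,\sigma_j^2(x,s).$$
A union bound makes these hold for all $s,x,j$ and all $K+1$ weight sequences. For $s\notin S$, all three statistics in (4) thus stay below $B/\sqrt k$, so $s$ is never added.

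The same estimates give $\sum_{s\in S}\nu_j(x,s)^2\le CL^8$. For fixed $t$, the variables $\xi_{t-s}-\pi$ are orthogonal, with norm at most $1/2$. Bessel's inequality and the triangle inequality give
$$\Big(\sum_{s\in S}\psi_j(x,s)^2\Big)^{1/2}\le\frac{Ld\,|P|}{w\delta}\le CL^3.$$
This proves the second assertion. ∎

*Proof of Theorem 3.* All quantities below are bounded by a fixed power of $T$. The failure event of Lemma 5 therefore changes each expectation by $O(1)$, and we disregard it.

Let $x$ be the best constant action, and $\mathbf 1_x$ its point mass. In each epoch, the buffer, changes of base action, probes and experiments affect $O(Kw)=O(\gamma\tau)$ rounds. On the other rounds the loss is $\ell_t(b_t)$. At most $2\tau$ rounds are left over. Lemma 3 gives
$$\mathbb E[R_T]\le\tau\,\mathbb E\sum_j\Big(\langle p_j-\mathbf 1_x,\mu_j\rangle-\frac1h\operatorname{Var}_{p_j}\mu_j\Big)+C\rho.$$

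By Lemma 5, $|\hat\mu_j|\le2B\sqrt k=1/(2\eta)$. The usual analysis of Hedge, applied to the centered estimates, yields
$$\sum_j\langle p_j-\mathbf 1_x,\hat\mu_j\rangle\le\frac{\ln K}\eta+\eta\sum_j\operatorname{Var}_{p_j}\hat\mu_j.$$
Put $\Delta_j=\hat\mu_j-\mu_j$. Then $\operatorname{Var}_{p_j}\hat\mu_j\le2\operatorname{Var}_{p_j}\mu_j+2\langle p_j,\Delta_j^2\rangle$. Since $2\eta\le1/h$, the gain from the detours absorbs the variance of $\mu_j$, leaving
$$\mathbb E[R_T]\le\tau\Big(\frac{\ln K}\eta+2\eta\,\mathbb E\sum_j\langle p_j,\Delta_j^2\rangle+\Big|\mathbb E\sum_j\langle p_j-\mathbf 1_x,\Delta_j\rangle\Big|\Big)+C\rho.\tag{11}$$

Split $\sum_{s\in S}\varphi_j(\cdot,s)=N_j+O_j$. Here $N_j$ sums over the new lags $\hat S_{j+1}\setminus\hat S_j$, and $O_j$ sums over the omitted lags $S\setminus\hat S_{j+1}$. Thus $\hat\mu_j=\lambda_j+N_j$.

Each lag contributes to $O_j$ during an initial segment of epochs, at the end of which its statistics (4) are at most $B/\sqrt k$. Summing over at most $k$ lags, and using Cauchy–Schwarz for the squares, gives
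$$\Big|\sum_j\langle p_j-\mathbf 1_x,O_j\rangle\Big|\le2B\sqrt k,\qquad\sum_j\langle p_j,O_j^2\rangle\le kB^2.$$
Each lag is new at most once. By Lemma 5 and Cauchy–Schwarz,
$$\sum_j\langle p_j,N_j^2\rangle\le B^2\sum_j|\hat S_{j+1}\setminus\hat S_j|\le kB^2.$$

Lemma 4 gives $|\mathbb E_j[\Delta_j+O_j]|\le C\gamma$. So the last expectation in (11) is at most $CJ\gamma+2B\sqrt k\le CB\sqrt k$ in absolute value. The same lemma gives
$$\Delta_j=(\lambda_j-\mathbb E_j\lambda_j)+N_j-\mathbb E_j[N_j+O_j]+O(\gamma).$$
By Jensen's inequality, $\mathbb E\sum_j\langle p_j,\Delta_j^2\rangle\le C(J\gamma+kB^2)\le CkB^2$. Substituting into (11), we obtain
$$\mathbb E[R_T]\le C\tau B\sqrt k\,\ln K+C\rho\le C\rho L^5\ln K.\qquad∎$$

*Proof of Theorem 4.* Take $\rho=k^{2/3}T^{2/3}+\sqrt{mT}$, and again assume $\gamma=\rho/T\le1/4$. Let $w=\lceil\rho^2/T\rceil$, $\tau=2^hw\in[\rho,2\rho)$ and $\eta=1/(2L)$. Then $w\ge m$, $n\ge1/\gamma$, $w\le2\gamma\tau$ and $J\gamma\le1$.

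Outside the zeroed windows, an undisturbed probe now returns $\ell_t(x)$. As in Lemma 4, the error of $\hat\mu_j=\lambda_j\in[0,1]$ has conditional mean and second moment $O(\gamma)$. Inequality (11) holds as before, with constants depending on $K$, and gives $\mathbb E[R_T]=O(L\rho)$. ∎
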